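# Universal Pointwise Consistency of Histogram Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of histogram estimates mostly concerns the error averaged over test points. Much less is known about whether the prediction at a given test point converges, unless the estimate is modified or its partitions are nested. In this paper, we determine the partition sequences for which it converges under every distribution. We first identify a combinatorial obstruction that rules out convergence even for noiseless binary labels, and then prove that it is the only geometric obstruction. The standard cubic histogram turns out not to be universally pointwise consistent in any dimension $d\ge2$. On a single distribution, and for all the customary bandwidths, it misclassifies almost every point infinitely often. If the bandwidth is rounded to powers of $\theta>1$, consistency for bounded labels is restored exactly when some power of $\theta$ is an integer.

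## 1 Introduction

The histogram, or partitioning, estimate predicts a label by averaging the training labels in the cell of the test point. It is a basic example in the theory of universal consistency initiated by [15]. Suppose that the cells are cubes of side $h_n$, with $h_n\to0$ and $nh_n^d\to\infty$. Then the integrated error tends to zero almost surely for every distribution with bounded labels [7, Theorem 23.1] (for unbounded labels see, e.g., [9]). This guarantee concerns the population of test points. It does not say what happens to one instance that is submitted again after each retraining. In classification, for example, we would like almost every instance to receive the correct label from some time on.

An estimate is *strongly universally pointwise consistent* if it converges almost surely at almost every point whenever the label is integrable. For kernel estimates, distribution-free pointwise results go back to [4, 6], which treat convergence in probability and bounded labels; see also [12]. Later, [1] obtained strongly universally pointwise consistent estimates by modifying the partitioning and kernel estimates. Recursive and nearest neighbor estimates were treated in [16] and [18]. These results leave open whether the ordinary partitioning estimate has the property (see [1] and [7, Section 25.6] for background). For nested partitions, the martingale convergence theorem controls the bias. The usual grids, such as those with $h_n=cn^{-\gamma}$, are not nested.

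In this work, we answer the question negatively for the usual grids in every dimension $d\ge2$, and we characterize the partition sequences that avoid the failure. Our results are as follows.

* Under the usual volume condition, pointwise consistency for all bounded labels is equivalent to a combinatorial *star condition* on the cells. The same condition decides whether the ordinary estimate becomes strongly universally pointwise consistent when its partitions are changed slowly enough.
* For $d\ge2$, one noiseless classification problem makes the cubic histogram misclassify almost every point infinitely often, simultaneously for all bandwidths $cn^{-\gamma}$ with $0<\gamma<1$. Scaling the bandwidth by an empirical standard deviation does not help. A similar example defeats a randomly drawn origin.
* Rounding the bandwidth to powers of $2$ or $\sqrt2$ removes the failure. Rounding to powers of $3/2$, or of the golden ratio, does not.

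The closest earlier result is the theorem of Preiss [13] (see also [2]), which characterizes the metric spaces in which centered balls differentiate every measure. Differentiation along balls was connected to nearest neighbor classification in [3, 5]. Our characterization is an analogue of Preiss's theorem for partitions, and the measure in Theorem 1 follows his plan. Covering conditions for a fixed measure are classical [10]. It is also known that uncentered maximal operators in the plane can fail the weak $(1,1)$ inequality [14]. Here only one cube per sample size is available at each point, and the bad configurations must be found among these cubes.

**Outline.** Section 2 defines the estimate and the star condition. Section 3 proves that the condition is necessary, and Section 4 proves that it is sufficient. Section 5 treats cubic histograms.

## 2 Problem Formulation

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $\mathbb E|Y|<\infty$. We write $\mu$ for the law of $X$, $\lambda$ for Lebesgue measure, and $m(x)\triangleq\mathbb E[Y\mid X=x]$. The distribution is *noiseless* if $Y=g(X)$ for a Borel function $g$ with values in $\{0,1\}$.

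A *partition sequence* $(\mathcal P_n)_{n\ge1}$ consists of partitions of $\mathbb R^d$ into Borel cells of positive volume. We require that every ball meets finitely many cells of $\mathcal P_n$, and that the largest diameter of these cells tends to zero as $n\to\infty$. Let $A_n(x)$ be the cell of $\mathcal P_n$ that contains $x$. The histogram estimate is
$$
m_n(x)\triangleq\frac1{N_n(x)}\sum_{i=1}^nY_i\,1\{X_i\in A_n(x)\},\qquad N_n(x)\triangleq\sum_{i=1}^n1\{X_i\in A_n(x)\},
$$
with $0/0=0$. A *slowdown* of a partition sequence repeats each partition a finite, positive number of times.

**Definition 1 (Pointwise consistency).** The estimate is *strongly* (*weakly*) *pointwise consistent* for a distribution if, for $\mu$-a.e. $x$, $m_n(x)\to m(x)$ almost surely (in probability). It is *universally* so if this holds whenever $\mathbb E|Y|<\infty$. It *fails completely* on a noiseless distribution if, almost surely,
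$$
\limsup_{n\to\infty}|m_n(x)-m(x)|=1\quad\text{for }\mu\text{-a.e. }x .
$$

By Fubini's theorem, the order of "almost surely" and "$\mu$-a.e." is immaterial. Under complete failure, the classifier $1\{m_n>1/2\}$ errs infinitely often at almost every point.

**Definition 2 (Star condition).** A *star* of size $L$ on a set $E$ consists of cells $A_1,\dots,A_L\in\bigcup_n\mathcal P_n$, a *center* $z\in\bigcap_jA_j$, and *tips* $x_1,\dots,x_L\in E$, such that $x_i\in A_j$ if and only if $i=j$. The center need not lie in $E$. Let $\operatorname{st}(E)$ be the supremum of the sizes of stars on $E$. The sequence satisfies the *star condition* if $\mathbb R^d$ is a countable union of Borel sets $E$ with $\operatorname{st}(E)<\infty$.

The name follows the star number of [8], which counts similar configurations. Two examples will be useful.

* If the sequence splits into $p$ nested sequences, then $\operatorname{st}(\mathbb R^d)\le p$. Indeed, two cells of a star intersect, and neither contains the other.
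* If $d=1$ and the cells are intervals, then $\operatorname{st}(\mathbb R)\le2$, because two tips cannot lie on the same side of the center.

Our goal is to show that this condition, which involves no measure, decides pointwise consistency.

## 3 Necessity of the Star Condition

In this section, we turn a violation of the star condition into a noiseless distribution on which the estimate diverges. The center of each star receives much more mass than any one tip, but much less than all the tips together. We need one known lemma and one lemma about sample counts.

**Lemma 1 (Change of topology, [11, Theorem 13.1 and Lemma 13.3]).** Given countably many Borel subsets of $\mathbb R^d$, there is a Polish topology on $\mathbb R^d$ that contains the Euclidean topology, has the same Borel sets, and makes each given set open and closed.

All our distributions are images of a random *address*. Fix $\varepsilon\in(0,1)$, and put $p_s\triangleq\varepsilon2^{-s}$ and $L_s\triangleq\lceil p_s^{-2}\rceil$ for $s\ge1$. An address is an element $\omega$ of $\Omega\triangleq\prod_{s\ge1}\{0,1,\dots,L_s\}$. Under the law $\mathbb Q$, its coordinates are independent, with
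$$
\mathbb Q(\omega_s=0)=p_s,\qquad \mathbb Q(\omega_s=j)=(1-p_s)/L_s\quad(1\le j\le L_s).
$$
This law has no atoms. An address has finitely many zeros almost surely, and it has none with probability at least $1-\varepsilon$.

A *word* is a finite prefix of an address, and $\omega|s$ is the prefix of length $s$. Let $[v]$ be the set of addresses that begin with the word $v$. Let $[v0]^+$ be the set of addresses in $[v0]$ that have a further zero after this prefix. For i.i.d. addresses $\omega^1,\omega^2,\dots$, let $S_nH$ count the indices $i\le n$ with $\omega^i\in H$.

**Lemma 2 (Counts).** There are deterministic integers $K_s\ge s$ such that the following holds almost surely. For all large $s$, all $n\ge K_s$, all words $v$ of length $s-1$, and all $1\le j\le L_s$,
$$
S_n[vj]+S_n[v0]^+<3p_s\,S_n[v0]. \tag{1}
$$

*Proof.* We have $\mathbb Q[vj]\le p_s^2\,\mathbb Q[v]=p_s\,\mathbb Q[v0]$. Since $\sum_{r>s}p_r=p_s$, we also have $\mathbb Q[v0]^+\le p_s\,\mathbb Q[v0]$. For fixed $s$ there are finitely many pairs $(v,j)$. By the strong law of large numbers, we can choose $K_s$ so that, with probability at least $1-2^{-s}$, (1) holds for all these pairs and all $n\ge K_s$. The Borel–Cantelli lemma completes the proof. ∎

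**Theorem 1 (Necessity).** Suppose that the star condition fails, and let $\varepsilon\in(0,1)$. There are a noiseless distribution with bounded support and a Borel set $G$, with $\mu(G)\ge1-\varepsilon$, that have the following property. For every $x\in G$ there is a deterministic sequence $n_s\to\infty$ such that
$$
|m_{n_s}(x)-m(x)|\to1\quad\text{a.s.}
$$
In particular, the estimate is not weakly pointwise consistent.

*Proof.* Apply Lemma 1 to the cells. Let $\tau$ be the resulting topology, and let $\rho$ be a complete metric for it. Call a set *small* if it can be covered by countably many Borel sets $E$ with $\operatorname{st}(E)<\infty$. Let $W$ be the union of all small $\tau$-open sets. Since $\tau$ has a countable base, $W$ is small. Hence $F\triangleq\mathbb R^d\setminus W$ is nonempty. Moreover,
$$
\operatorname{st}(U\cap F)=\infty\quad\text{for every }\tau\text{-open }U\text{ that meets }F. \tag{2}
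$$
Otherwise $U\subset W\cup(U\cap F)$ would be small, and therefore contained in $W$.

We now assign to every zero-free word $v$ a $\tau$-open set $U_v$ that meets $F$. The sets assigned to words of equal length will be at positive Euclidean distance from one another. For the empty word, take an open Euclidean ball $B$ that meets $F$.

Suppose that the sets for length $s-1$ have been chosen inside $B$. Choose $K\ge K_s$ so that, for $n\ge K$, every cell of $\mathcal P_n$ meeting $B$ has diameter smaller than $1$ and smaller than all the distances between these sets.

Fix a zero-free $v$ of length $s-1$. By (2), there is a star of size $L_s+K$ on $U_v\cap F$. Its cells are distinct and share a center $z_v$, so each partition contributes at most one of them. We can therefore keep $L_s$ cells
$$
A_{vj}\in\mathcal P_{n(vj)},\qquad n(vj)\ge K,\qquad 1\le j\le L_s,
$$
with tips $x_{vj}$. Choose a $\tau$-open neighborhood $U_{vj}$ of $x_{vj}$, of $\rho$-diameter at most $2^{-s}$, whose $\tau$-closure lies in the $\tau$-open set
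$$
U_v\cap A_{vj}\setminus\bigcup_{i\ne j}A_{vi}.
$$
The tips are distinct, so we can shrink these neighborhoods until they are at positive Euclidean distance from one another. This completes the recursion. By the choice of $K$, the cell $A_{vj}$ contains $U_{vj}$ and misses $U_w$ for every other zero-free word $w$ of length $s$.

Let $\Omega_0$ be the compact set of zero-free addresses. For $\omega\in\Omega_0$, let $\phi(\omega)$ be the unique point of $\bigcap_sU_{\omega|s}$, which exists by completeness. This map is continuous and injective on $\Omega_0$. If $\omega$ begins with $v0$, where $v$ is zero-free, set $\phi(\omega)\triangleq z_v$. Let $D$ be the countable set of all the centers $z_v$, and define
$$
X\triangleq\phi(\omega),\qquad Y\triangleq1_D(X),\qquad G\triangleq\phi(\Omega_0)\setminus D,
$$
where $\omega$ has law $\mathbb Q$. All values of $X$ are within distance $1$ of $B$. Since $\mathbb Q$ has no atoms, $\mu(G)=\mathbb Q(\Omega_0)\ge1-\varepsilon$.

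Let $x=\phi(\omega)\in G$, so that $m(x)=0$. Write $\omega|s=vj$ and $n_s\triangleq n(vj)$. Then $A_{n_s}(x)=A_{vj}$. Every sample with address in $[v0]$ lies in this cell and has label $1$. Every sample in the cell with label $0$ has a zero-free address, which must belong to $[vj]$. By Lemma 2, almost surely, for all large $s$,
$$
1-m_{n_s}(x)\le\frac{S_{n_s}[vj]}{S_{n_s}[v0]}<3p_s .
$$
Since $p_s\to0$, the theorem follows. ∎

## 4 Sufficiency of the Star Condition

We turn to the converse. The first lemma extends the classical covering argument for intervals. The second uses it to control the bias and the mass of the cells.

**Lemma 3 (Covering).** Let $E$ be a Borel set with $\operatorname{st}(E)<\infty$, let $\nu$ be a finite Borel measure, and let $t>0$. Then
$$
\mu\{x\in E:\ \nu(A_n(x))>t\mu(A_n(x))\text{ for some }n\}\le\frac{\operatorname{st}(E)\,\nu(\mathbb R^d)}t .
$$

*Proof.* There are countably many cells. It therefore suffices to bound $\mu(E\cap\bigcup\mathcal C)$ for a finite family $\mathcal C$ of cells with $\nu(A)>t\mu(A)$. Delete cells one at a time for as long as $E\cap\bigcup\mathcal C$ is unchanged. Each remaining cell contains a point of $E$ that lies in no other remaining cell. The remaining cells that contain any given point thus form a star on $E$, so $\sum_A1_A\le\operatorname{st}(E)$ everywhere. Consequently,
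$$
\mu\Big(E\cap\bigcup\mathcal C\Big)\le\sum_A\mu(A)\le\frac1t\sum_A\nu(A)\le\frac{\operatorname{st}(E)\,\nu(\mathbb R^d)}t .\qquad∎
$$

For $\mu$-a.e. $x$, all the cells $A_n(x)$ have positive mass. At such points we write
$$
\Pi_nf(x)\triangleq\frac1{\mu(A_n(x))}\int_{A_n(x)}f\,d\mu .
$$

**Lemma 4 (Differentiation).** Assume the star condition, and let $f\in L^1(\mu)$. Then, for $\mu$-a.e. $x$,
$$
\Pi_nf(x)\to f(x)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\mu(A_n(x))}{\lambda(A_n(x))}>0 .
$$

*Proof.* It suffices to work on a bounded Borel set $E$ with $\operatorname{st}(E)<\infty$. If $f'$ is continuous with compact support, then $\Pi_nf'(x)\to f'(x)$, because the cells shrink. Hence
$$
\limsup_n|\Pi_nf-f|\le\sup_n\Pi_n|f-f'|+|f-f'| .
$$
By Lemma 3 and Markov's inequality, the left side exceeds $2t$ on a subset of $E$ of mass at most $(\operatorname{st}(E)+1)\|f-f'\|_{L^1(\mu)}/t$. Such functions $f'$ are dense in $L^1(\mu)$, which proves the first claim.

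For the second claim, let $\nu$ be the restriction of $\lambda$ to the $1$-neighborhood of $E$. A point of $E$ at which the lower limit is zero belongs to the set in Lemma 3 for every $t$. Letting $t\to\infty$ shows that these points have mass zero. ∎

We can now prove consistency. Part (d) below keeps the partition fixed for long periods, a device used for kernel bandwidths in [17].

**Theorem 2 (Sufficiency).** Assume the star condition, and put $V_n(x)\triangleq n\lambda(A_n(x))$.

(a) If $V_n(x)\to\infty$ for every $x$, the estimate is weakly universally pointwise consistent.

(b) If $V_n(x)/\log n\to\infty$ for every $x$, it is strongly pointwise consistent whenever $Y$ is bounded.

(c) If, for some $\kappa>0$, $\liminf_nV_n(x)/n^\kappa>0$ for every $x$, it is strongly pointwise consistent whenever $\mathbb E[|Y|\log^+|Y|]<\infty$.

(d) Assume the volume condition in (c). Suppose that $\mathcal P_n$ is constant on each interval $n_k\le n<n_{k+1}$, where $1=n_1<n_2<\cdots$ and $n_{k+1}\ge n_k^{1+c}$ for some $c>0$. Then the estimate is strongly universally pointwise consistent.

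*Proof.* For integers $M\ge1$, let $f_M(x)\triangleq\mathbb E[|Y|1\{|Y|>M\}\mid X=x]$. For $\mu$-a.e. $x$, the conclusions of Lemma 4 hold for $m$ and for all the $f_M$, and $f_M(x)\to0$ as $M\to\infty$. Fix such an $x$, and put $w_n\triangleq\mu(A_n(x))$. Then $nw_n$ is eventually at least a positive multiple of $V_n(x)$. By Chernoff's bound,
$$
\mathbb P\big(N_n(x)<nw_n/2\big)\le e^{-nw_n/8}. \tag{3}
$$
Conditionally on which samples fall in $A_n(x)$, their labels are i.i.d. with mean $\Pi_nm(x)$.

For (a), split each label at the level $M$. On the event $N_n(x)\ge1$ we get
$$
\mathbb E\big[\,|m_n(x)-\Pi_nm(x)|\ \big|\ N_n(x)\big]\le\frac M{\sqrt{N_n(x)}}+2\Pi_nf_M(x).
$$
By (3), $N_n(x)\to\infty$ in probability. Letting $n\to\infty$ and then $M\to\infty$ proves (a).

For the other parts we truncate at a level $M_n$. In (b), $M_n$ is a fixed positive bound on $|Y|$. In (c) and (d), $M_n\triangleq n^{\kappa/4}$. Let $\tilde m_n$ be the estimate computed from the labels $Y_i1\{|Y_i|\le M_n\}$, and let
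$$
b_n\triangleq\mathbb E\big[Y1\{|Y|\le M_n\}\mid X\in A_n(x)\big].
$$
In (b), $b_n=\Pi_nm(x)$. In (c) and (d), $|b_n-\Pi_nm(x)|\le\Pi_nf_M(x)$ as soon as $M_n\ge M$. In all cases, $b_n\to m(x)$. For $t>0$, Hoeffding's inequality gives
$$
\mathbb P\big(|\tilde m_n(x)-b_n|>t,\ N_n(x)\ge nw_n/2\big)\le2\exp\Big(-\frac{nw_nt^2}{4M_n^2}\Big). \tag{4}
$$
The bounds (3) and (4) are summable in all three cases. Thus, almost surely, $\tilde m_n(x)\to m(x)$ and eventually $N_n(x)\ge nw_n/2$. This proves (b). For (c) and (d), it remains to show that
$$
R_n(x)\triangleq\frac1{n\mu(A_n(x))}\sum_{i=1}^n|Y_i|\,1\{|Y_i|>M_n,\ X_i\in A_n(x)\}\to0
$$
almost surely, for $\mu$-a.e. $x$.

For (c), consider the random measures
$$
\nu_k\triangleq2^{-k}\sum_{i\le2^{k+1}}|Y_i|\,1\{|Y_i|>2^{k\kappa/4}\}\,\delta_{X_i},\qquad k\ge0 .
$$
The moment assumption gives
$$
\mathbb E\sum_k\nu_k(\mathbb R^d)=2\,\mathbb E\big[|Y|\cdot\#\{k\ge0:2^{k\kappa/4}<|Y|\}\big]<\infty .
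$$
Fix a sample for which $\sum_k\nu_k(\mathbb R^d)<\infty$, a Borel set $E$ with $\operatorname{st}(E)<\infty$, and $t>0$. For $2^k\le n<2^{k+1}$ we have $R_n(x)\le\nu_k(A_n(x))/\mu(A_n(x))$. By Lemma 3,
$$
\sum_k\mu\Big\{x\in E:\max_{2^k\le n<2^{k+1}}R_n(x)>t\Big\}<\infty .
$$
The Borel–Cantelli lemma, applied to $\mu$, proves (c).

For (d), recall that almost surely $|Y_i|\le i$ for all but finitely many $i$. The exceptional labels are eventually below $M_n$. Put
$$
I_k\triangleq(n_k^{\kappa/4},n_{k+1}],\qquad Z_{k,i}\triangleq|Y_i|\,1\{|Y_i|\in I_k\}.
$$
Then, for all large $k$ and all $n_k\le n<n_{k+1}$,
$$
R_n(x)\le R_k^*(x)\triangleq\sup_{l\ge1}\frac1l\sum_{i=1}^l\frac{Z_{k,i}\,1\{X_i\in A_{n_k}(x)\}}{\mu(A_{n_k}(x))}.
$$
These averages form a nonnegative reversed martingale. Doob's maximal inequality gives $\mathbb P(R_k^*(x)>t)\le\mathbb E[Z_{k,1}\mid X_1\in A_{n_k}(x)]/t$, and hence
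$$
\int\mathbb P(R_k^*(x)>t)\,\mu(dx)\le\mathbb EZ_{k,1}/t .
$$
Choose an integer $r\ge1$ with $(1+c)^r\kappa\ge4$. Then $I_k$ and $I_{k'}$ are disjoint whenever $k'\ge k+r+1$, so $\sum_k\mathbb EZ_{k,1}\le(r+1)\mathbb E|Y|$. The Borel–Cantelli lemma, applied to $\mathbb P\otimes\mu$, proves (d). ∎

**Corollary 1 (Characterization).** Suppose that $n\lambda(A_n(x))/\log n\to\infty$ for every $x$. The following are equivalent:

1. The star condition holds.
2. The estimate is weakly universally pointwise consistent.
3. The estimate is strongly pointwise consistent whenever $Y$ is bounded.
4. The estimate is weakly pointwise consistent for every noiseless distribution.
5. For some slowdown, the estimate is strongly universally pointwise consistent.

The equivalence of 1 and 5 does not need the growth condition on the volumes.

*Proof.* By Theorem 2, statement 1 implies 2 and 3. Each of these implies 4, which implies 1 by Theorem 1. A slowdown has the same cells as the original sequence, so Theorem 1 also shows that 5 implies 1.

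Finally, assume 1. Put $n_1=1$. For $k\ge2$, start using $\mathcal P_k$ at a time $n_k>n_{k-1}^2$ so large that $\sqrt{n_k}\,\lambda(A)\ge1$ for every $A\in\mathcal P_k$ that meets the ball of radius $k$ about the origin. Theorem 2(d) applies with $\kappa=1/2$ and $c=1$. ∎

## 5 Cubic Histograms

From now on, $d\ge2$ and $\mathcal P_n$ consists of the cubes $a_n+h_n(k+[0,1)^d)$, $k\in\mathbb Z^d$. We call $h_n$ the *bandwidth* and $a_n$ the *origin*. All cubes are axis-parallel, and distances are measured in the supremum norm. The *upper corner* of a cube is the vertex with the largest coordinates.

For cubic grids, the construction of Section 3 can be continued inside the centers as well. This will give failure at almost every point. We use the addresses of that section with $\varepsilon=1/2$.

A *scheme* assigns to every word $v$ a closed cube $U_v$ with nonempty interior, starting from $U_\emptyset=[0,1]^d$. For $v$ of length $s-1$, the cubes $U_{v0},\dots,U_{vL_s}$ are disjoint, lie in $U_v$, and have at most half its side. Let $\phi(\omega)$ be the point of $\bigcap_sU_{\omega|s}$. The map $\phi$ is continuous and injective.

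The *distribution of the scheme* is that of $X\triangleq\phi(\omega)$, labeled by the parity of the number of zeros in $\omega$. It is noiseless. For $j\ge1$, a set $A$ *traps* the word $vj$ if
$$
U_{v0}\cup U_{vj}\subset A\subset U_v\qquad\text{and}\qquad A\cap U_{vi}=\emptyset\quad\text{for }i\notin\{0,j\}.
$$

**Lemma 5 (Parity).** For the distribution of a scheme, the following holds on an event of probability one that does not depend on the partitions. Suppose that, for all large $s$, every word $vj$ of length $s$ with $j\ge1$ is trapped by a cell of some $\mathcal P_n$ with $n\ge K_s$. Then $\limsup_n|m_n(x)-m(x)|=1$ for $\mu$-a.e. $x$.

*Proof.* We work on the event of Lemma 2. Let $x=\phi(\omega)$, where $\omega$ has finitely many zeros. For large $s$ we have $\omega|s=vj$ with $j\ge1$, and all the zeros of $\omega$ lie in $v$.

The cell that traps $vj$ contains $x$. The samples in it are exactly those with addresses in $[v0]\cup[vj]$. Every address in $[v0]\setminus[v0]^+$ has exactly one more zero than $\omega$, so its label is $1-m(x)$. By (1), $|m_n(x)-m(x)|>1-3p_s$ at the corresponding time $n$. ∎

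The next lemma describes a star of cubes that survives small perturbations.

**Lemma 6 (Staircase).** Let $L\ge2$ and $\beta\triangleq1/(4L)$. For $1\le j\le L$, put
$$
c_j\triangleq\beta\,(j,\ L+1-j,\ 1,\dots,1).
$$
Let $C_0$ be the closed ball of radius $\beta/8$ about $0$, and let $C_j$ be the closed ball of that radius about $c_j-\frac\beta2(1,\dots,1)$. These balls are disjoint. Call a cube *$j$-good* if its side lies in $[1/2,2]$ and its upper corner is within $\beta/4$ of $c_j$. A $j$-good cube lies in $[-2,2]^d$, contains $C_0\cup C_j$, and misses every other $C_i$.

*Proof.* The first coordinates of the centers differ by at least $\beta/2$, so the balls are disjoint.

The lower faces of a $j$-good cube have coordinates between $-2$ and $-1/4+\beta/4$, and so lie below all the balls. Its upper faces have coordinates less than $1$ and at least those of $c_j$ minus $\beta/4$. The points of $C_0\cup C_j$ have coordinates at most those of $c_j$ minus $3\beta/8$. This proves the two inclusions.

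If $i>j$, the first coordinate on $C_i$ is at least $j\beta+3\beta/8$, which is beyond the cube. If $1\le i<j$, the same argument applies to the second coordinate. ∎

We are now in a position to treat the usual bandwidths.

**Theorem 3 (Failure of the cubic histogram).** Let $d\ge2$.

(a) Let $(h_n)$ and $(a_n)$ be deterministic, with $h_n\to0$ and $h_{n+1}/h_n\to1$. Then the estimate fails completely on some noiseless distribution on $[0,1]^d$. For this distribution, convergence in probability also fails at $\mu$-a.e. point.

(b) Let $a_n=0$. There is a single noiseless distribution on $[0,1]^d$ on which the estimate fails completely for every bandwidth sequence, possibly data-dependent, that almost surely has the following two properties. First, $nh_n\ge1$ for all large $n$. Second, for every large integer $q$ there is an $n$ with
$$
|1/h_n-q|\le1/\log q. \tag{5}
$$

(c) Let $(h_n)$ be as in (a), and let $a_n=a$ be drawn once from a given density. Then the estimate fails completely on some noiseless distribution that is fixed before $a$ is drawn.

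*Proof.* In each part we build a scheme recursively. Let $v$ have length $s-1$, let $x^0$ be the center of $U_v$, and apply Lemma 6 with $L=L_s$. We will choose a point $z$ and a large number $T$ such that $z+[-2,2]^d/T\subset U_v$, and set
$$
U_{vj}\triangleq z+C_j/T,\qquad0\le j\le L .
$$
A cell $A$ then traps $vj$ whenever $T(A-z)$ is $j$-good. By Lemma 5, it suffices to supply such cells at times $n\ge K_s$.

For (a), fix $\alpha_1,\dots,\alpha_L\in(1,3/2)$ that are linearly independent over the rationals. By Kronecker's theorem, the ray $\{(u\alpha_1,\dots,u\alpha_L):u\ge0\}$ is dense modulo $\mathbb Z^L$. By compactness, there is an $R$ with the following property: for every $b\in\mathbb R^L$, some $u\in[0,R]$ brings all the numbers $b_j+u\alpha_j$ within $\beta/16$ of integers.

Let $n_j$ be the first $n$ with $1/h_n\ge\alpha_jT$, and put $\alpha_j'\triangleq1/(Th_{n_j})\ge\alpha_j$. As $T\to\infty$, we have $n_j\to\infty$ and $\alpha_j'\to\alpha_j$. For all large $T$, therefore,
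$$
n_j\ge K_s,\qquad\alpha_j'\in(1,3/2),\qquad R\,|\alpha_j'-\alpha_j|\le\beta/16 .
$$
Take $z=x^0+(u_1,\dots,u_d)/T$. The $i$-th coordinate of $(z+c_j/T-a_{n_j})/h_{n_j}$ has the form $b_{ij}+u_i\alpha_j'$, where $b_{ij}$ does not depend on $u_1,\dots,u_d$. For each $i$, choose $u_i\in[0,R]$ so that these $L$ numbers are within $\beta/8$ of integers.

The grid $\mathcal P_{n_j}$ then has a vertex within $\beta/(8T)$ of $z+c_j/T$. Let $A$ be its cell with this vertex as upper corner. The cube $T(A-z)$ has side $1/\alpha_j'\in(2/3,1)$, so it is $j$-good. Since $\|z-x^0\|\le R/T$, the required inclusion in $U_v$ holds for large $T$. This proves complete failure. The trapping times are deterministic, so convergence in probability fails as well.

For (b), carry out the construction of (a) for the bandwidths $1,1/2,1/3,\dots$ and the origin $0$. The cell that traps $vj$ has side $1/q$, where $T<q<3T/2$, and upper corner $k/q\in[0,1]^d$, where $k\in\mathbb Z^d$. If $h_n$ satisfies (5) for this $q$, then
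$$
\|kh_n-k/q\|\le|qh_n-1|\le h_n/\log q .
$$
The construction allows $T$ to be arbitrarily large. Take $T\ge K_s+1$ so large that (5) forces $Th_n\in[1/2,2]$, $h_n/\log q\le\beta/(8T)$, and $1/h_n\ge T-1$. This choice does not depend on the bandwidth sequence.

The cell of $\mathcal P_n$ with upper corner $kh_n$ then traps $vj$. For all large $s$, such an $n$ exists by assumption. These times tend to infinity with $s$, so eventually $n\ge1/h_n\ge K_s$. Lemma 5 applies to all admissible bandwidth sequences at once.

For (c), take $z=x^0$. Fix an integer $J$ and rationally independent numbers $\alpha_1,\dots,\alpha_J\in(1,3/2)$, and define $n_1,\dots,n_J$ as in (a). For a fixed $j$, consider the random point
$$
\Big(\frac{z+c_j/T-a}{h_{n_l}}\Big)_{l\le J}\quad\text{modulo }\mathbb Z^{dJ}.
$$
Its Fourier coefficient at a nonzero $(\xi_1,\dots,\xi_J)\in(\mathbb Z^d)^J$ has the same modulus as the Fourier transform of the density of $a$ at
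$$
\sum_l\xi_l/h_{n_l}=T\Big(\sum_l\alpha_l\xi_l+o(1)\Big).
$$
Since $\sum_l\alpha_l\xi_l\ne0$, the Riemann–Lebesgue lemma shows that this coefficient tends to zero as $T\to\infty$. The point is therefore asymptotically uniform on the torus.

If one of its $J$ blocks is within $\beta/4$ of $\mathbb Z^d$, the corresponding grid has a cell that traps $vj$. The probability that no block is this close tends to $(1-(\beta/2)^d)^J$. Choosing first $J$ and then $T$, we can make the probability that some word of length $s$ is left untrapped at most $2^{-s}$. The Borel–Cantelli lemma and Lemma 5 complete the proof. ∎

For $0<\gamma<1$, part (b) covers $h_n=1/\lceil cn^\gamma\rceil$, whose reciprocal takes every large integer value. It also covers $h_n=cn^{-\gamma}$ and $h_n=c\hat\sigma_nn^{-\gamma}$, where $\hat\sigma_n$ is the empirical standard deviation of a coordinate. Indeed, $\hat\sigma_n$ has a positive limit and eventually has increments $O(1/n)$. In both cases, then, $1/h_n$ is of order $n^\gamma$ and has increments $O(n^{\gamma-1})$, which gives (5).

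A natural remedy is to use far fewer grids, by rounding the bandwidth to a geometric sequence. Its success depends on the following arithmetic fact.

**Lemma 7 (Clusters).** Let $\theta>1$, and suppose that $\theta^p$ is not an integer for any integer $p\ge1$. For every $M$ there are integer powers $1=\ell_1<\dots<\ell_M$ of $\theta$ and a number $R$ with the following property. Within distance $R$ of every real number, there are $M$ distinct points $t_j\in\ell_j\mathbb Z$ whose mutual distances are less than $1/2$.

*Proof.* Suppose first that all the numbers $\theta^p$ are irrational. Put $\ell_j\triangleq\theta^{j-1}$, and let $\psi(u)\triangleq(u/\ell_j)_{j\le M}$ modulo $\mathbb Z^M$. The image of $\psi$ is totally bounded. Hence there is an $R_0$ such that every $\psi(u_0)$ is at distance less than $1/(4\ell_M)$ from some $\psi(u')$ with $|u'|\le R_0$.

For each $j$, the number $u_0-u'$ is then at distance less than $1/4$ from a point $t_j\in\ell_j\mathbb Z$. If $|u_0|\ge R_0+1$, these points are nonzero. They are then distinct, because the ratios $\ell_i/\ell_j$ are irrational for $i\ne j$. Thus $R=3R_0+3$ works for every real number.

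Otherwise, $\theta^p=P/Q$ for some $p$ and some coprime integers $P>Q\ge2$. Choose integers $0=e_1<\dots<e_M=e$ such that $P^{e_l}Q^{-e_{l+1}}<1/(2M)$ for all $l<M$. Put
$$
k_j\triangleq P^{e_j}Q^{e-e_j},\qquad\ell_j\triangleq k_j/k_1=\theta^{pe_j},\qquad r_j\triangleq\sum_{l<j}P^{e_l}Q^{e-e_{l+1}} .
$$
Then $0=r_1<\dots<r_M<k_1/2$. For $i<j$, the difference $r_j-r_i$ is divisible by $P^{e_i}Q^{e-e_j}=\gcd(k_i,k_j)$. By the Chinese remainder theorem for general moduli, the congruences $u\equiv-r_j\pmod{k_j}$ have a common solution. The solutions form a two-sided arithmetic progression, and each one gives suitable points $t_j=(u+r_j)/k_1$. ∎

**Theorem 4 (Geometric bandwidths).** Let $d\ge2$, $\theta>1$ and $0<\gamma<1/d$. Let $a_n=0$ and $h_n=\theta^{-\lfloor\gamma\log_\theta n\rfloor}$.

(a) If $\theta^p$ is an integer for some integer $p\ge1$, the estimate is weakly universally pointwise consistent. It is also strongly pointwise consistent whenever $\mathbb E[|Y|\log^+|Y|]<\infty$.

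(b) Otherwise, it fails completely on some noiseless distribution on $[0,1]^d$.

*Proof.* In case (a), grouping the exponents modulo $p$ splits the grids into $p$ nested sequences. Hence $\operatorname{st}(\mathbb R^d)\le p$. Since $nh_n^d\ge n^{1-\gamma d}$, parts (a) and (c) of Theorem 2 apply.

In case (b), we build a scheme. Let $v$ have length $s-1$, and put $L=L_s$. Choose a point $x^0$ in the interior of $U_v$ that lies on no grid hyperplane. For a large integer $k$, apply Lemma 7 with $M=L^2$ at the numbers $\theta^kx^0_1$ and $\theta^kx^0_2$. We obtain two clusters, $(t_j)$ and $(t_j')$.

By the Erdős–Szekeres theorem, there are $L$ indices on which $t_j'$ is a strictly monotone function of $t_j$. For these indices, take the squares
$$
[t_j-\ell_j,t_j)\times[t_j'-\ell_j,t_j')\qquad\text{or}\qquad[t_j-\ell_j,t_j)\times[t_j',t_j'+\ell_j),
$$
according to whether the function is decreasing or increasing. Their intersection has nonempty interior, because $\ell_j\ge1$ and each cluster has diameter less than $1/2$. By monotonicity, the corner $(t_j,t_j')$ lies outside the closure of every other chosen square. Each square therefore contains a nonempty open set that misses all the others.

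Scale the squares by $\theta^{-k}$. If $d>2$, multiply each by the intervals of its own grid that contain $x_3^0,\dots,x_d^0$. We obtain $L$ cubes within distance $O(\theta^{-k})$ of $x^0$. The exponent $\lfloor\gamma\log_\theta n\rfloor$ takes every large integer value. Thus, for large $k$, these cubes lie in $U_v$ and are cells of partitions $\mathcal P_n$ with $n\ge K_s$.

Number the cubes $1,\dots,L$. Choose a small closed cube $U_{v0}$ in their intersection, and a small closed cube $U_{vj}$ in the part of the $j$-th cube that misses the others. The $j$-th cube traps $vj$, and Lemma 5 completes the proof. ∎

## 6 Concluding Remarks

In this paper, we showed that pointwise consistency of the histogram estimate is decided by the way cells from different partitions overlap. Under the star condition, the unmodified estimate is strongly universally pointwise consistent once the partitions change slowly enough. Without it, no slowdown is even weakly consistent for all noiseless problems. The usual cubic grids fall in the second class in every dimension $d\ge2$.

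The failure is caused by bias. Inequality (1) also holds with probabilities in place of counts, so the exact cell averages $\Pi_nm(x)$ diverge in our examples. Consequently, the Lebesgue differentiation theorem cannot be invoked for an arbitrary measure along non-nested cubic grids. It does apply when $\mu$ has a density, so the distributions of Section 5 are necessarily singular.

When the star condition holds and the partitions change frequently, Theorem 2(c) assumes an additional logarithmic moment. We do not claim that this moment is optimal. Our characterization also concerns partitions that are fixed in advance. It would be interesting to find its counterpart for partitions adapted to the sample, such as decision trees that are regrown after each observation.
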